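# Optimal convergence rates of relaxed hybrid steepest-descent methods for triple hierarchical constrained optimization under Hölder error bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng, Wong and Yao proved that a cyclic relaxed hybrid steepest-descent method solves the triple-hierarchical constrained optimization problem, provided that its iterates satisfy an asymptotic condition. That condition forces the solution to be the unconstrained zero of the top operator. We replace it by local Hölder error bounds on the data, and we allow any number $m\ge2$ of nested Lipschitz monotone variational inequalities, the last one strongly monotone. With suitable blockwise constant step sizes the method converges strongly; in the triple-hierarchical case only the fixed point level needs an error bound. If all levels below the top have error bounds, of orders $p_0,\dots,p_{m-1}$, then steps tuned to these orders give the error $O(n^{-\sigma})$ in norm, where $1/(2\sigma)=\prod_j(1+p_j)-1$. For nested convex minimization with smooth upper levels, an accelerated method gives $O(n^{-2\sigma})$. In $\ell^2$, neither worst-case rate can be improved by any deterministic or randomized method. For three levels with linear error bounds, the two optimal rates are $n^{-1/6}$ and $n^{-1/3}$.

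**AMS Subject Classifications:** 49J40; 47H09; 65K05; 90C60.

**Keywords:** triple-hierarchical constrained optimization, variational inequality, nonexpansive mapping, relaxed hybrid steepest-descent method, error bound, optimal rate

## 1 Introduction

Throughout, $H$ is a real Hilbert space. The variational inequality for an operator $A:H\to H$ on a closed convex set $S$ has the solution set

$$\mathrm{VI}(S,A):=\{x\in S:\langle Ax,v-x\rangle\ge0\ \ \forall v\in S\}.$$

Often $S$ is known only as the fixed point set of a nonexpansive mapping. The hybrid steepest-descent method of Yamada [1], refined by Xu and Kim [2], treats this case when $A$ is strongly monotone. A merely monotone operator may leave many solutions, and Iiduka [3] proposed to select one by a second variational inequality. We state the problem for any number of levels.

**Problem I.** Let $m\ge2$ and $N\ge1$, and assume that

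- (i) $T_1,\dots,T_N:H\to H$ are nonexpansive, $T:=T_N\cdots T_1$, and $S_0:=\bigcap_i\mathrm{Fix}(T_i)=\mathrm{Fix}(T)\ne\emptyset$;
- (ii) $A_1,\dots,A_m:H\to H$ are monotone and $L$-Lipschitz continuous;
- (iii) $A_m$ is $\beta$-strongly monotone, with $\beta>0$;
- (iv) $S_j:=\mathrm{VI}(S_{j-1},A_j)\neq\emptyset$ for $1\le j\le m-1$.

Find the unique point $x^*$ of $\mathrm{VI}(S_{m-1},A_m)$.

The case $m=2$ is the triple-hierarchical constrained optimization problem. For it, Zeng, Wong and Yao [4] studied the following cyclic form of Iiduka's algorithm:

$$y_n=T_{[n+1]}(x_n-\lambda_nA_1x_n),\qquad x_{n+1}=y_n-\mu\alpha_nA_2y_n. \tag{1.1}$$

Here $[n]\in\{1,\dots,N\}$ is congruent to $n$ modulo $N$.

**Theorem ZWY** (see [4, Theorems 3.1 and 3.2]). Let $A_1$ be $\alpha$-inverse strongly monotone, and let the cyclic products of the $T_i$ have fixed point set $S_0$. Let $0<\mu<2\beta/L^2$, $\alpha_n\in(0,1]$ and $\lambda_n\in(0,2\alpha]$, with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\lambda_n\le\alpha_n$. Suppose that each of $a_n=\alpha_n$ and $a_n=\lambda_n$ satisfies $a_n/a_{n+N}\to1$ or $\sum|a_{n+N}-a_n|<\infty$. If $\|x_n-y_n\|=o(\lambda_n)$, then $x_n\to x^*$ strongly.

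The last hypothesis is very restrictive. Whenever the theorem applies,

$$x_{n+1}-x_n=(y_n-x_n)-\mu\alpha_nA_2y_n=-\mu\alpha_n\bigl(A_2x^*+o(1)\bigr).$$

Take the inner product with $A_2x^*$ and sum over $n$. Since $\{x_n\}$ is bounded and $\sum\alpha_n=\infty$, we obtain $A_2x^*=0$. Thus Theorem ZWY covers only problems whose solution is unchanged when both constraint levels are deleted.

For related algorithms, the known remedy is to take $\alpha_n=o(\lambda_n)$ and to assume a Hölder error bound for the fixed point problem; see Maingé and Moudafi [5], Lu, Xu and Yin [6], and Ceng, Ansari and Yao [7]. Cabot [8] used several vanishing scales in hierarchical minimization. Recent quantitative results for two levels include [9–11].

The closest work known to us is the corrected version of the paper of Shafiei, Kungurtsev and Mareček [12]. For a proximal-gradient method for trilevel convex minimization in Euclidean space, they prove the rate $O(n^{-1/6})$ under error bounds. They obtain $O(n^{-1/2})$ when the two lower solution sets are affine, and they also consider further levels.

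In this article we determine the best possible rate for Problem I under Hölder error bounds. Write $\mathcal N_S$ for the normal cone to $S$ and $d(x,S)$ for the distance from $x$ to $S$. Put

$$M_0:=I-T,\qquad M_j:=A_j+\mathcal N_{S_{j-1}}\quad(1\le j\le m-1),$$

so that $S_j$ is the zero set of $M_j$. Let $\mathbb B$ be the closed ball of some radius $r>0$ about $x^*$. The error bound at level $j$ reads

$$d(v,S_j)^{p_j}\le\kappa\|\xi\|\qquad\text{for all } v\in\mathbb B,\ \xi\in M_jv. \tag{E$_j$}$$

Here $\kappa>0$, $p_0\ge1$, and $p_j>0$ for $j\ge1$. If $j\geq1$ and $A_j=\nabla f_j$, then (E$_j$) follows from growth of order $1+p_j$ of $f_j$ on $S_{j-1}$ away from $S_j$. Unlike a growth condition, (E$_j$) also admits skew operators. Define

$$Q_0:=1,\qquad Q_j:=\prod_{i=0}^{j-1}(1+p_i),\qquad Q:=Q_m,\qquad \sigma:=\frac1{2(Q-1)},\qquad b_j:=\frac{1-1/Q_j}{1-1/Q}. \tag{1.2}$$

Note that $Q>2$ and $0=b_0<b_1<\dots<b_m=1$.

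We call Problem I *potential* if $N=1$, $T=\mathrm{prox}_g(I-\nabla f_0)$ and $A_j=\nabla f_j$ for $1\le j\le m$. Here $g$ is proper, lower semicontinuous and convex, the $f_j$ are convex, and $\nabla f_0$ is $2$-Lipschitz continuous. The problem then asks us to minimize $f_0+g,f_1,\dots,f_m$ in lexicographic order.

Our results are as follows.

1. Under (E$_0$)–(E$_{m-2}$), the $m$-operator form of (1.1) with suitable blockwise constant steps converges strongly to $x^*$ (Theorem 3.1). Nothing is assumed about the iterates, and inverse strong monotonicity is not needed. One step rule serves for all orders $p_j$ (Corollary 3.1).
2. If (E$_{m-1}$) also holds, steps of order $n^{-b_j}$ give $\|x_n-x^*\|=O(n^{-\sigma})$ (Theorem 3.2). For potential problems an accelerated method gives $O(n^{-2\sigma})$ (Theorem 3.3). These step rules use the $p_j$ and a lower bound for $\beta$; the accelerated method also uses $L$.
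3. In $\ell^2$, both rates are optimal in the worst case among all methods, including randomized ones, that evaluate the lowest level $n$ times (Theorem 3.4).

For $m=2$ and $p_0=p_1=1$ we have $\sigma=1/6$, the exponent of [12]. That exponent is therefore optimal for general nonexpansive mappings, and (1.1) attains it. For potential problems it improves to $1/3$, and no further. Unlike [12], we do not allow a nonsmooth term in the middle objective. To our knowledge, the rates for general $m$ and $p_j$, and the matching lower bounds, are new.

Section 2 contains the tools. The algorithms, their rates and the lower bounds are in Section 3. Section 4 applies the results to the constrained pseudoinverse.

## 2 Preliminaries

We write $P_S$ for the metric projection onto $S$, and $a_+:=\max\{a,0\}$. An operator $G$ is $\frac12$-inverse strongly monotone if $\langle Gx-Gy,x-y\rangle\ge\frac12\|Gx-Gy\|^2$ for all $x,y$. This is equivalent to the nonexpansivity of $I-G$.

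The letter $C$ denotes constants that may change from line to line. Unless more is stated, they depend only on $m,N,L,\beta,r,\kappa$, the $p_j$, and an upper bound for $\max_j\|A_jx^*\|$.

**Proposition 2.1** (see [13]).

- (i) Let $S$ be nonempty, closed and convex, and let $A:H\to H$ be monotone and continuous. Then $A+\mathcal N_S$ is maximal monotone, and its zero set $\mathrm{VI}(S,A)$ is closed and convex. Its resolvents are nonexpansive, are defined on $H$, and fix its zeros. Its graph is sequentially closed for the weak × strong topology.
- (ii) If $B$ is $b$-strongly monotone, with $b\ge0$, and $\ell$-Lipschitz continuous, then $I-B$ has Lipschitz constant $(1-2b+\ell^2)^{1/2}\le\exp(-b+\ell^2/2)$.
- (iii) Let $\Psi$ be a finite convex function on a Euclidean space. Suppose that for each $y$ there is $\zeta$ with $\Psi(y+z)\le\Psi(y)+\langle\zeta,z\rangle+\|z\|^2$ for all $z$. Then $\Psi$ is differentiable and $\nabla\Psi$ is $\frac12$-inverse strongly monotone.

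**Proposition 2.2** (see [14, Theorem 4.4], whose proof is valid in Hilbert space). Let $\Phi=f+g$ have a minimizer $w$, where $f$ is convex with $L'$-Lipschitz gradient and $g$ is proper, lower semicontinuous and convex. The result $x'$ of $\ell$ steps of the accelerated proximal-gradient method FISTA, started at $x$, satisfies

$$\Phi(x')-\Phi(w)\le \frac{2L'\|x-w\|^2}{(\ell+1)^2}.$$

In particular, if $\Phi$ is $b$-strongly convex, then $\|x'-w\|^2\le 4L'b^{-1}\ell^{-2}\|x-w\|^2$.

The first lemma carries an approximate variational inequality up through the hierarchy. Its resolvent step is the Brøndsted–Rockafellar argument for enlargements of monotone operators; see [15].

**Lemma 2.1.** In Problem I, let $l\in\{m-2,m-1\}$ and assume (E$_0$)–(E$_l$). Let

$$1=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_m\ge\varepsilon>0,\qquad \lambda_{j+1}\Bigl(\frac{\lambda_{j+1}}{\lambda_j}\Bigr)^{1/p_j}\le\varepsilon\quad(0\le j\le l). \tag{2.1}$$

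Suppose that $w\in\mathbb B$ and $\nu\in\mathcal N_{\mathbb B}(w)$ satisfy

$$\lambda_1d(w,S_0)\le C_0\varepsilon,\qquad \Bigl\langle\nu+\sum_{j=1}^m\lambda_jA_jw,\ w-v\Bigr\rangle\le C_0\varepsilon\quad\forall v\in S_0\cap\mathbb B. \tag{2.2}$$

Then the following hold, with $C$ depending also on $C_0$:

- (a) there are $v\in\mathbb B$ and $\xi\in M_{m-1}v$ with $\|w-v\|\le C\varepsilon/\lambda_m$ and $\|\xi\|\le C\lambda_m/\lambda_{m-1}$;
- (b) $\beta\|w-x^*\|^2\le C\varepsilon/\lambda_m+\langle A_mx^*,x^*-w\rangle$;
- (c) if $l=m-1$, then $\|w-x^*\|^2\le C\varepsilon/\lambda_m$.

**Proof.** Since $\nu$ is normal to the ball, $\langle\nu,w-x^*\rangle=r\|\nu\|$. Let $1\le j\le m-1$, and suppose that

$$\lambda_i\,d(w,S_{i-1})\le C\varepsilon\qquad(1\le i\le j). \tag{2.3}$$

For $j=1$ this is part of (2.2). If $1\le i\le j$ and $v\in S_i\cap\mathbb B$, then monotonicity and the definition of $S_i$ give

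$$\lambda_i\langle A_iw,w-v\rangle\ge\lambda_i\langle A_iv,w-v\rangle\ge\lambda_i\langle A_iv,w-P_{S_{i-1}}w\rangle\ge-C\varepsilon. \tag{2.4}$$

Taking $v=x^*$ in (2.2) and (2.4), we get $r\|\nu\|\le C\varepsilon+C\lambda_{j+1}\le C\lambda_{j+1}$.

Now let $v\in S_{j-1}\cap\mathbb B$. In (2.2), use (2.4) for the indices below $j$ and monotonicity for the index $j$. Use the Cauchy–Schwarz inequality for $\nu$ and for the indices above $j$. This yields

$$\lambda_j\langle A_jv,w-v\rangle\le C\varepsilon+C\lambda_{j+1}\|w-v\|. \tag{2.5}$$

We apply (2.5) to a particular $v$. Put

$$\bar w:=P_{S_{j-1}}w,\qquad s:=\frac{\lambda_{j+1}^2}{\lambda_j\varepsilon},\qquad v:=(I+s^{-1}M_j)^{-1}\bar w,\qquad \xi:=s(\bar w-v)\in M_jv.$$

The projection and the resolvent are nonexpansive and fix $x^*$, so $v\in S_{j-1}\cap\mathbb B$. Let $\Delta:=\|\bar w-v\|$. Since $\xi-A_jv$ is normal to $S_{j-1}$ at $v$, we have $s\Delta^2\le\langle A_jv,\bar w-v\rangle$. Together with (2.5) and $\lambda_j\|w-\bar w\|\le C\varepsilon$, this gives

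$$\lambda_{j+1}^2\Delta^2/\varepsilon\le C\varepsilon+C\lambda_{j+1}\Delta.$$

Hence $\lambda_{j+1}\Delta\le C\varepsilon$, and so

$$\|w-v\|\le C\varepsilon/\lambda_{j+1},\qquad\|\xi\|\le C\lambda_{j+1}/\lambda_j. \tag{2.6}$$

If $j\le l$, then (E$_j$), (2.6) and (2.1) give $d(v,S_j)\le C\varepsilon/\lambda_{j+1}$. Thus (2.3) holds with $j+1$ in place of $j$.

Because $l\ge m-2$, the induction reaches $j=m-1$, where (2.6) is assertion (a). With $v=x^*$, inequalities (2.2) and (2.4) then give $\lambda_m\langle A_mw,w-x^*\rangle\le C\varepsilon$, and (b) follows from strong monotonicity.

If $l=m-1$, we have also obtained $d(w,S_{m-1})\le C\varepsilon/\lambda_m$. Since $\langle A_mx^*,x^*-w\rangle\le\|A_mx^*\|\,d(w,S_{m-1})$, assertion (c) follows from (b). ∎

The lower bounds need operators that disclose one coordinate per evaluation. This device goes back to Nemirovski and Yudin [16] and Nesterov [17]; see [18] for its use in bilevel optimization. Here the operators must also satisfy an error bound that is uniform in the number of coordinates. The next lemma provides this.

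**Lemma 2.2.** Let $n\ge1$, and let $\omega=1$ or $\omega=\sqrt{2n}$. For $y=(t,s_1,\dots,s_{2n})\in\mathbb R^{2n+1}$ put $\phi(y):=(\omega t-\min_is_i)_+$. There are operators $\Gamma_1,\dots,\Gamma_{2n}$ on $\mathbb R^{2n+1}$ such that, with $\Gamma:=\Gamma_{2n}$:

- (a) $\Gamma$ is $\frac12$-inverse strongly monotone;
- (b) if $\phi(y')=0$, then $\Gamma y'=0$ and $\langle\Gamma y,y-y'\rangle\ge\phi(y)^2/(8\omega^2)$ for all $y$;
- (c) $\Gamma_ky$ does not depend on $s_{k+1},\dots,s_{2n}$, and its entries in those positions vanish;
- (d) $\Gamma y=\Gamma_ky$ whenever $s_i\ge s_k$ for all $i>k$.

If $\omega=\sqrt{2n}$, then $\Gamma_k=\nabla\Psi_k$ for a convex function $\Psi_k$ of $t,s_1,\dots,s_k$, and $\Psi_{2n}(y)=\Psi_k(y)$ at the points in (d).

**Proof.** *Case $\omega=1$.* Let $R_i$ replace the pair $(t,s_i)$ by $(\min\{t,s_i\},\max\{t,s_i\})$. Then $R_i=2P-I$, where $P$ is the projection onto the half-space $\{t\le s_i\}$, so $R_i$ is nonexpansive. Put $\Gamma_k:=I-R_k\cdots R_1$. Assertions (a) and (c) are immediate.

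The first entry of $R_k\cdots R_1y$ is $\min\{t,s_1,\dots,s_k\}$. This proves (d), and it shows that the first entry of $\Gamma y$ is $\phi(y)$. If $\phi(y')=0$, every $R_i$ fixes $y'$, and (a) gives $\langle\Gamma y,y-y'\rangle\ge\phi(y)^2/2$.

*Case $\omega=\sqrt{2n}$.* Put

$$\psi_k(y):=\frac14\Bigl(t-\frac{s_1}\omega\Bigr)^2+\frac14\sum_{i=2}^k(s_{i-1}-s_i)^2,\qquad \Psi_k(y):=\min\{\psi_k(\tilde y):\tilde t\ge t,\ \tilde s_i\le s_i\ \forall i\}.$$

The minimum is attained, since a nonnegative quadratic attains its infimum on a polyhedron. The function $\Psi_k$ is convex. We have $\psi_k(z)\le\|z\|^2$, so a minimizer $\tilde y$ gives

$$\Psi_k(y+z)\le\psi_k(\tilde y+z)\le\Psi_k(y)+\langle\nabla\psi_k(\tilde y),z\rangle+\|z\|^2.$$

By Proposition 2.1(iii), $\Gamma_k:=\nabla\Psi_k$ exists and (a) holds. Assertion (c) is clear.

If $\phi(y')=0$, the choice $\tilde t=t'$, $\tilde s_i=\omega t'$ shows that $\Psi_{2n}(y')=0$, and hence $\Gamma y'=0$. For any $y$, any feasible $\tilde y$ and any $i$, the Cauchy–Schwarz inequality gives

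$$\omega t-s_i\le\omega\Bigl(\tilde t-\frac{\tilde s_1}\omega\Bigr)+\sum_{l=2}^i(\tilde s_{l-1}-\tilde s_l)\le\sqrt{2\omega^2}\,\sqrt{4\psi_{2n}(\tilde y)}.$$

Thus $\phi(y)^2/(8\omega^2)\le\Psi_{2n}(y)\le\langle\Gamma y,y-y'\rangle$, which is (b).

Finally, $\Psi_{2n}\ge\Psi_k$ everywhere. Equality holds at the points in (d), because there we may take $\tilde s_i=\tilde s_k$ for $i>k$. Such points minimize the differentiable function $\Psi_{2n}-\Psi_k$, so the gradients agree. ∎

## 3 Relaxed hybrid steepest-descent algorithms and optimal rates

We begin with the algorithm for general instances of Problem I.

**Algorithm 3.1.**

**Step 0.** Fix multiples $0=n_0<n_1<\cdots$ of $N$, positive numbers $\lambda_{j,k}$ $(1\le j\le m,\ k\ge0)$, and a point $x_0\in H$.

**Step 1.** For $k=0,1,\dots$ and $n_k\le n<n_{k+1}$, compute

$$y_n:=T_{[n+1]}\Bigl(x_n-\sum_{j=1}^{m-1}\lambda_{j,k}A_jx_n\Bigr),\qquad x_{n+1}:=y_n-\lambda_{m,k}A_my_n.$$

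For $m=2$ this is (1.1), with $\lambda_n=\lambda_{1,k}$ and $\mu\alpha_n=\lambda_{2,k}$ on the $k$th block. Put

$$\lambda_{0,k}:=1,\qquad \varepsilon_{j,k}:=\lambda_{j+1,k}\bigl(\lambda_{j+1,k}/\lambda_{j,k}\bigr)^{1/p_j}.$$

**Theorem 3.1.** In Problem I, assume (E$_0$)–(E$_{m-2}$). Suppose that, as $k\to\infty$,

- (i) $\lambda_{j+1,k}/\lambda_{j,k}\to0$ for $0\le j\le m-1$;
- (ii) $\liminf\,(n_{k+1}-n_k)\lambda_{m,k}>0$;
- (iii) $\varepsilon_{j,k}/\lambda_{m,k}\to0$ for $0\le j\le m-2$.

Then, for every $x_0$, the sequence generated by Algorithm 3.1 converges strongly to $x^*$.

**Proof.** Within a block we omit the index $k$. Let $\varepsilon:=\max_{0\le j\le m-2}\varepsilon_{j,k}$. For large $k$, (2.1) holds with $l=m-2$, and $\lambda_1^2\le\lambda_1^{1+1/p_0}\le\varepsilon=o(\lambda_m)$.

**Step 1.** *Each block iterates a contraction.* Put

$$U_i:=(I-\lambda_mA_m)\,T_i\Bigl(I-\sum_{j=1}^{m-1}\lambda_jA_j\Bigr),\qquad U:=U_N\cdots U_1.$$

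By Proposition 2.1(ii), for large $k$ each $U_i$ has Lipschitz constant at most

$$\exp(-\beta\lambda_m+m^2L^2\varepsilon)\le\exp(-\beta\lambda_m/2). \tag{3.1}$$

Hence $P_{\mathbb B}U$ has a unique fixed point $w=w_k\in\mathbb B$, and $\nu:=(Uw-w)/N$ belongs to $\mathcal N_{\mathbb B}(w)$.

**Step 2.** *The pair $(w,\nu)$ satisfies (2.2).* Put $w^0:=w$ and, for $1\le i\le N$,

$$y^i:=T_i\Bigl(w^{i-1}-\sum_{j=1}^{m-1}\lambda_jA_jw^{i-1}\Bigr),\qquad w^i:=y^i-\lambda_mA_my^i,$$

so that $w^N=Uw$. All these points lie within distance $C$ of $x^*$. By induction on $i$, both $y^i$ and $w^i$ lie within $C\lambda_1$ of $T_i\cdots T_1w$.

Since $Uw-w$ is a nonnegative multiple of $w-x^*$,

$$\|w-x^*\|+\|Uw-w\|=\|Uw-x^*\|\le\|w-x^*\|+C\lambda_1.$$

Therefore $\|Uw-w\|\le C\lambda_1$ and $\|w-Tw\|\le C\lambda_1$. Now (E$_0$) gives

$$d(w,S_0)\le C\lambda_1^{1/p_0}\le C\varepsilon/\lambda_1,$$

which is the first half of (2.2). Also $\|T_i\cdots T_1w-w\|\le2d(w,S_0)$ and $\lambda_1\le\varepsilon/\lambda_1$. So all the $y^i$ and $w^i$ lie within $C\varepsilon/\lambda_1$ of $w$.

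Let $v\in S_0\cap\mathbb B$. Expanding the squares, and using that $T_i$ is nonexpansive and fixes $v$, we find

$$\begin{aligned}\|w^i-v\|^2-\|w^{i-1}-v\|^2&\le-2\sum_{j=1}^{m-1}\lambda_j\langle A_jw^{i-1},w^{i-1}-v\rangle-2\lambda_m\langle A_my^i,y^i-v\rangle+C\lambda_1^2\\&\le-2\sum_{j=1}^m\lambda_j\langle A_jw,w-v\rangle+C\varepsilon.\end{aligned}$$

Sum over $i$ and use $\|w^N-v\|^2-\|w-v\|^2\ge2N\langle\nu,w-v\rangle$. This gives the second half of (2.2).

**Step 3.** *$w_k\to x^*$.* By Lemma 2.1(a) and Proposition 2.1(i), every weak cluster point of the bounded sequence $\{w_k\}$ lies in $S_{m-1}$. Hence $\limsup_k\langle A_mx^*,x^*-w_k\rangle\le0$, and Lemma 2.1(b) gives $\delta_k:=\|w_k-x^*\|\to0$. As soon as $\delta_k<r$, we have $\nu=0$, so $w_k$ is a fixed point of $U$ itself.

**Step 4.** *$x_n\to x^*$.* Put $a_k:=\|x_{n_k}-x^*\|$. By (3.1) and (ii), there is $\theta<1$ such that, for large $k$, $\|x_{n_{k+1}}-w_k\|\le\theta\|x_{n_k}-w_k\|$. Consequently

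$$a_{k+1}\le\theta a_k+2\delta_k. \tag{3.2}$$

Inside the block, a complete cycle does not increase the distance to $w_k$. A single step increases the distance to $x^*$ by at most $\|U_ix^*-x^*\|\le C\lambda_1$. Thus

$$\|x_n-x^*\|\le a_k+2\delta_k+C\lambda_{1,k}\qquad(n_k\le n<n_{k+1}). \tag{3.3}$$

By (3.2), $a_k\to0$, and (3.3) finishes the proof. ∎

**Theorem 3.2.** In Problem I, assume (E$_0$)–(E$_{m-1}$). Let $c\ge1/\beta$, and take

$$n_k:=N(2^k-1),\qquad\lambda_{j,k}:=(c\,2^{-k})^{b_j}.$$

Then Algorithm 3.1 satisfies

$$\|x_n-x^*\|\le Cn^{-\sigma}\qquad(n\ge1),$$

where $C$ depends also on $c$ and on an upper bound for $\|x_0-x^*\|$.

**Proof.** Put $\varepsilon:=\lambda_m^{Q/(Q-1)}$. By (1.2), $\lambda_j=\varepsilon^{1-1/Q_j}$ and $\lambda_{j+1}/\lambda_j=\varepsilon^{p_j/Q_{j+1}}$. Hence

$$\varepsilon_{j,k}=\varepsilon\quad(0\le j\le m-1),\qquad \varepsilon/\lambda_m=\lambda_m^{2\sigma}. \tag{3.4}$$

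So (2.1) holds with $l=m-1$ once $\lambda_m\le1$. Steps 1 and 2 above apply, and Lemma 2.1(c) gives $\delta_k\le C2^{-k\sigma}<r$ for $k\ge k_0$. Here $k_0$ depends only on the permitted constants. The iterates up to $x_{n_{k_0}}$ lie within distance $C$ of $x^*$, by Lipschitz continuity.

Since $(n_{k+1}-n_k)\beta\lambda_{m,k}\ge1$, inequality (3.2) holds for $k\ge k_0$ with $\theta=e^{-1/2}$. As $\sigma<1/2$, we have $\theta<2^{-\sigma}$, and hence $a_k\le C2^{-k\sigma}$. Moreover, $\lambda_1\le\sqrt\varepsilon\le\sqrt{\varepsilon/\lambda_m}\le C2^{-k\sigma}$. Since $n<N2^{k+1}$ on the $k$th block, (3.3) gives the assertion. ∎

For potential problems each block can be accelerated by the familiar restart technique.

**Algorithm 3.2.**

**Step 0.** Fix positive numbers $\lambda_{j,k}$ and a point $\hat x_0\in H$.

**Step 1.** For $k=0,1,\dots$, obtain $\hat x_{k+1}$ from $\hat x_k$ by $2^k$ steps of FISTA for

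$$\Phi_k:=\Bigl(f_0+\sum_{j=1}^m\lambda_{j,k}f_j\Bigr)+g,\qquad\text{with } L':=2+L\sum_{j=1}^m\lambda_{j,k}.$$

The output after $n$ steps in total is $x_n:=\hat x_k$, where $2^k-1\le n<2^{k+1}-1$.

**Theorem 3.3.** Let Problem I be potential, and assume (E$_0$)–(E$_{m-1}$). Let $c\ge64/\beta$ and $\lambda_{j,k}:=(c\,4^{-k})^{b_j}$. Then Algorithm 3.2 satisfies

$$\|x_n-x^*\|\le Cn^{-2\sigma}\qquad(n\ge1),$$

where $C$ depends also on $c$ and on an upper bound for $\|\hat x_0-x^*\|$.

**Proof.** Let $k$ be so large that $\lambda_m\le1$. With $\varepsilon:=\lambda_m^{Q/(Q-1)}$, we again have (3.4), and (2.1) with $l=m-1$.

Let $w=w_k$ minimize $\Phi_k$ over $\mathbb B$. The point $x^*$ lies in the domain of $g$ and in the interior of $\mathbb B$. So the subdifferential sum rule gives

$$\zeta+\nu+\sum_{j=1}^m\lambda_jA_jw=0,\qquad\zeta\in\partial(f_0+g)(w),\quad\nu\in\mathcal N_{\mathbb B}(w).$$

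For $v\in S_0$ we have $\langle\zeta,w-v\rangle\ge0$. Thus the second half of (2.2) holds, even with right-hand side $0$. Taking $v=x^*$ there gives $\|\nu\|\le C\lambda_1$, and hence $\|\zeta\|\le C\lambda_1$. From $w=\mathrm{prox}_g(w-\nabla f_0(w)+\zeta)$ we get $\|w-Tw\|\le\|\zeta\|$. Now (E$_0$) yields the first half of (2.2).

By Lemma 2.1(c), $\delta_k:=\|w_k-x^*\|\le C4^{-k\sigma}$. For $k\ge k_0$ we have $\delta_k<r$ and $L'\le4$, where $k_0$ depends only on the permitted constants. Then $w_k$ is the global minimizer of the $\beta\lambda_m$-strongly convex function $\Phi_k$. Proposition 2.2 gives $\|\hat x_{k+1}-w_k\|\le\frac12\|\hat x_k-w_k\|$, whence

$$\|\hat x_{k+1}-x^*\|\le\tfrac12\|\hat x_k-x^*\|+C4^{-k\sigma}.$$

For $k<k_0$, the global minimizer of $\Phi_k$ lies within $\|\sum_{j=1}^m\lambda_jA_jx^*\|/(\beta\lambda_m)\le C$ of $x^*$. So $\|\hat x_k-x^*\|\le C$ for $k\le k_0$, again by Proposition 2.2. Since $\frac12<4^{-\sigma}$, we conclude that $\|\hat x_k-x^*\|\le C4^{-k\sigma}$ for all $k$. This is the assertion, because $n<2^{k+1}$. ∎

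We now show that both rates are optimal. Fix $m$, $N$ and the orders $p_j$. Let $\mathcal P$ be the class of instances of Problem I in $\ell^2$ that satisfy (E$_0$)–(E$_{m-1}$) and

$$L=\beta=r=1,\qquad\kappa=48m\,2^{\max_jp_j},\qquad\|x^*\|\le2,\qquad\max_j\|A_jx^*\|\le4.$$

For $N=1$, let $\mathcal P'$ consist of the potential instances in $\mathcal P$. Started at $0$, Algorithms 3.1 and 3.2 have errors $O(n^{-\sigma})$ and $O(n^{-2\sigma})$, uniformly on $\mathcal P$ and $\mathcal P'$ respectively.

A *method with $n$ evaluations* chooses query points $x^1,\dots,x^n$ and an output $x^{n+1}$. Each is a measurable function of a random seed and of the answers to the earlier queries. The answer at $x$ consists of $T_1x,\dots,T_Nx$; on $\mathcal P'$ it also contains $f_0(x)$ and $\nabla f_0(x)$. The method may know $A_1,\dots,A_m$ and $g$ completely.

**Theorem 3.4.** Let $n\ge1$. For every method with $n$ evaluations:

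- (a) there is an instance in $\mathcal P$ on which $\|x^{n+1}-x^*\|\ge(32m)^{-1/2}(2n)^{-\sigma}$ with probability at least $1/2$;
- (b) if $N=1$, there is an instance in $\mathcal P'$ on which $\|x^{n+1}-x^*\|\ge(32m)^{-1/2}(2n)^{-2\sigma}$ with probability at least $1/2$.

**Proof.** Take $\omega=1$ for (a) and $\omega=\sqrt{2n}$ for (b). Put

$$\varepsilon:=(2n\omega^2)^{-Q/(Q-1)},\qquad D_j:=\varepsilon^{1/Q_j},\qquad\rho:=\omega\sqrt{\varepsilon/m},\qquad\tau:=\frac\rho{4n}.$$

Then $D_0=\varepsilon$, $D_{j+1}^{1+p_j}=D_j$, and

$$\sqrt\varepsilon\le D_1\le\dots\le D_m=(2n\omega^2)^{-2\sigma}\le1,\qquad 2n\rho^2=D_m/m. \tag{3.5}$$

**Step 1.** *The mapping.* Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. Let $u_1,\dots,u_{2n}$ be orthonormal vectors orthogonal to $e_1,\dots,e_m$; they will be chosen in Step 4. For $x\in\ell^2$ put

$$z_j:=\langle x,e_j\rangle,\qquad t:=\sqrt{\frac\varepsilon m}\,\sum_{j=1}^m\frac{z_j}{D_j},\qquad s_i:=\langle x,u_i\rangle+i\tau,\qquad Jx:=(t,s_1,\dots,s_{2n}).$$

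By (3.5), the linear part $J_0$ of the affine map $J$ has norm at most $1$. We abbreviate $\phi(Jx)$ to $\phi(x)$; this function is $2\omega$-Lipschitz continuous. Let

$$K:=\{x:\ z_j\le0\ (j<m),\ \ z_m\le D_m,\ \ s_i\ge0\ (1\le i\le2n)\}.$$

Since $\omega t=\rho\sum_jz_j/D_j$, we have $\phi\le\rho$ on $K$. With $\Gamma$ from Lemma 2.2, define

$$G:=J_0^*\,\Gamma J,\qquad T:=\tfrac12(I-G)+\tfrac12P_K.$$

By Lemma 2.2(a) and $\|J_0\|\le1$, the operator $G$ is $\frac12$-inverse strongly monotone. Hence $T$ is nonexpansive. We take $T_1:=T$ and $T_2=\dots=T_N:=I$. In case (b), $T$ has the potential form, with $g=0$ and $f_0=\frac12\Psi_{2n}\circ J+\frac14d(\cdot,K)^2$.

The set $F:=\{x\in K:\phi(x)=0\}$ contains $0$ and is fixed pointwise by $T$. Put $a(x):=\phi(x)/\omega+2d(x,K)$. For $y\in F$, Lemma 2.2(b) and the Cauchy–Schwarz inequality give

$$\langle x-Tx,x-y\rangle\ge\frac12\Bigl(\frac{\phi(x)^2}{8\omega^2}+d(x,K)^2\Bigr)\ge\frac{a(x)^2}{24}. \tag{3.6}$$

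Therefore $S_0=\mathrm{Fix}(T)=F$.

**Step 2.** *The upper levels.* Let $A_jx:=-e_j$ for $j<m$, and let $A_mx:=x-2e_m$. These are gradients of convex functions, and they do not depend on the $u_i$. For $j<m$, level $j$ maximizes $z_j$, and the maximum $0$ is attained at the origin. Thus

$$S_j=\{x\in F:z_1=\dots=z_j=0\}\qquad(1\le j\le m-1).$$

We claim that

$$x^*=D_me_m+\sum_{i=1}^{2n}(\rho-i\tau)u_i. \tag{3.7}$$

At this point $\omega t=s_i=\rho$ for all $i$, so it lies in $S_{m-1}$. Any $x\in S_{m-1}$ satisfies $s_i-\rho\ge\omega t-\rho=-\rho(D_m-z_m)/D_m$. Since $\rho/2\le\rho-i\tau\le\rho$, it follows from (3.5) that

$$\begin{aligned}\langle A_mx^*,x-x^*\rangle&=(2-D_m)(D_m-z_m)+\sum_i(\rho-i\tau)(s_i-\rho)\\&\ge(D_m-z_m)\Bigl(2-D_m-\frac1m\Bigr)\ge0.\end{aligned}$$

This proves (3.7). Also $\|x^*\|^2\le D_m^2+D_m/m\le2$, and so $\|A_jx^*\|\le4$ for all $j$.

**Step 3.** *The error bounds.* Let $x\in\mathbb B$, and put $a:=a(x)$ and $q:=1+p_0\ge2$. The point $y:=P_Kx$ satisfies $\phi(y)\le\min\{\omega a,\rho\}$. Moreover, $y-(D_1\phi(y)/\rho)e_1\in F$. Hence

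$$d(x,S_0)\le d(x,K)+D_1\min\bigl\{a\sqrt{m/\varepsilon},\,1\bigr\}\le 2(ma^2)^{1/q}.$$

In the last step we used $d(x,K)\le\min\{a,1\}$, the inequality $\min\{h,1\}\le h^{2/q}$ for $h\ge0$, and $D_1=\varepsilon^{1/q}$. Inequality (3.6), applied with the point $P_Fx$ of $F$, gives $a^2\le24\|x-Tx\|\,d(x,S_0)$. Therefore $d(x,S_0)^{p_0}\le24m\,2^q\|x-Tx\|$, which yields (E$_0$).

Next let $1\le j\le m-1$ and $v\in S_{j-1}\cap\mathbb B$. Put $h:=-\langle v,e_j\rangle\in[0,1]$ and $q:=1+p_j$. The point $y:=v+he_j$ lies in $K$, and $\phi(y)\le\rho\min\{h/D_j,1\}$. Moreover, $y-(D_{j+1}\phi(y)/\rho)e_{j+1}\in S_j$. Hence

$$d(v,S_j)\le h+D_{j+1}\min\{h/D_j,1\}\le h+D_{j+1}(h/D_j)^{1/q}\le2h^{1/q}.$$

For $\xi\in M_jv$ we have

$$\|\xi\|\,d(v,S_j)\ge\langle\xi,v-P_{S_j}v\rangle\ge\langle-e_j,v-P_{S_j}v\rangle=h.$$

So $d(v,S_j)^{p_j}\le2^q\|\xi\|$, which yields (E$_j$). For every choice of the $u_i$, the instance therefore lies in $\mathcal P$, and in case (b) it lies in $\mathcal P'$.

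**Step 4.** *The choice of the $u_i$.* The offsets $i\tau$ hide the later coordinates, as in Nemirovski [19]. Define $T^{(k)}$, and in case (b) also $f_0^{(k)}$, by making two changes in Step 1: replace $\Gamma,\Psi_{2n}$ by $\Gamma_k,\Psi_k$, and drop from $K$ the constraints $s_i\ge0$ with $i>k$. By Lemma 2.2(c), these objects involve only $u_1,\dots,u_k$.

Suppose that $|\langle x,u_i\rangle|\le\tau/2$ for all $i\ge k$. Then $s_i\ge s_k>0$ for $i>k$. The projection $P_K$ acts separately on each coordinate, so Lemma 2.2 gives

$$Tx=T^{(k)}x,\qquad\text{and in case (b) also}\quad f_0(x)=f_0^{(k)}(x). \tag{3.8}$$

Consider an auxiliary run of the method in which the $k$th query is answered from $T^{(k)}$ and, in case (b), from $f_0^{(k)}$. In this run, $x^k$ depends only on the seed and on $u_1,\dots,u_{k-1}$.

Choose $u_1,\dots,u_{2n}$ successively. When $u_i$ is to be chosen, the random vectors $x^k$ with $k\le\min\{i,n+1\}$ are already defined. For each of them, $\langle x^k,e_l\rangle\to0$ as $l\to\infty$ for every seed, and hence in probability. We can therefore take for $u_i$ an unused vector $e_l$, with $l>m$, such that

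$$\Pr\bigl(|\langle x^k,u_i\rangle|>\tau/2\ \text{ for some }k\le\min\{i,n+1\}\bigr)\le\frac1{4n}.$$

**Step 5.** *The error.* With probability at least $1/2$, none of these $2n$ events occurs. By (3.8) and induction on $k$, the auxiliary run then coincides with the true run. For $n<i\le2n$, formula (3.7) gives $\langle x^*-x^{n+1},u_i\rangle\ge\rho/2-\tau/2\ge\rho/4$. Hence, by (3.5),

$$\|x^{n+1}-x^*\|^2\ge\frac{n\rho^2}{16}=\frac{(2n\omega^2)^{-2\sigma}}{32m}.$$

The two values of $\omega$ give (a) and (b). ∎

**Remark 3.1.** As usual for worst-case bounds, the instance in Theorem 3.4 depends on $n$ and on the method. For deterministic methods, dimension $m+3n+1$ suffices: in Step 4, take $u_i$ orthogonal to $e_1,\dots,e_m$, to $u_1,\dots,u_{i-1}$ and to the $x^k$ already defined. Constant operators are inverse strongly monotone, so for $m=2$ the lower bound also holds within the problem class of [3, 4].

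If only convergence is required, the orders $p_j$ need not be known.

**Corollary 3.1.** Put $\ell_{1,k}:=k+1$ and $\ell_{j+1,k}:=1+\log\ell_{j,k}$. In Algorithm 3.1 take

$$n_k:=N(2^k-1),\qquad\lambda_{j,k}:=2^{-k}\prod_{i=j}^{m-1}\ell_{i,k}\quad(1\le j\le m).$$

Then $x_n\to x^*$ strongly for every instance of Problem I that satisfies (E$_0$)–(E$_{m-2}$) with some orders. This includes every finite-dimensional instance in which $T_1,\dots,T_N$ and $A_1,\dots,A_{m-2}$ are semialgebraic.

**Proof.** Conditions (i) and (ii) of Theorem 3.1 are clear. Condition (iii) holds because each of $2^k,\ell_{1,k},\ell_{2,k},\dots$ grows faster than every power of the next.

In the semialgebraic case, the sets $S_0,\dots,S_{m-2}$ are semialgebraic. So are the continuous functions

$$\|v-Tv\|\qquad\text{and}\qquad\|v-P_{S_{j-1}}(v-A_jv)\|\quad(1\le j\le m-2),$$

whose zero sets are $S_0$ and $S_j$. On the compact ball $\mathbb B$, the Łojasiewicz inequality [20, Corollary 2.6.7] bounds a positive integer power of the distance to each zero set by a multiple of the corresponding function. This gives (E$_0$).

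For $j\ge1$ and $\xi\in M_jv$ we have $v=P_{S_{j-1}}(v-A_jv+\xi)$. So the second function is at most $\|\xi\|$, and (E$_j$) follows. ∎

## 4 Applications to constrained pseudoinverse

We return to the application considered in [4, Section 4]. Let $K\subset H$ be closed and convex, let $A\ne0$ be a bounded linear operator on $H$, and let $b\in H$. Denote by $S_b$ and $Z$ the sets of minimizers of $\|Ax-b\|^2$ over $K$ and over $H$, respectively. For $0<\gamma<2/\|A\|^2$, put

$$Vx:=x-\gamma A^*(Ax-b),\qquad T:=P_KV.$$

Then $T$ is nonexpansive and $\mathrm{Fix}(T)=S_b$. Also $T=\mathrm{prox}_g(I-\nabla f_0)$, where $f_0(x)=\frac\gamma2\|Ax-b\|^2$ and $g$ is the indicator function of $K$.

The following error bound is a standard consequence of linear regularity (compare [21]). We include the short proof.

**Lemma 4.1.** If $A$ has closed range and $Z$ meets the interior of $K$, then on each bounded set $d(x,S_b)\le\kappa\|x-Tx\|$ for some $\kappa>0$.

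**Proof.** In this proof $C$ depends on the data and on the bounded set. We have $S_b=K\cap Z$. Let $K$ contain the closed ball of radius $\varrho>0$ about $z\in Z$. For $y:=P_Zx$ and $\delta:=d(y,K)$, the point $(\varrho y+\delta z)/(\varrho+\delta)$ lies in $K\cap Z$, within $\delta\|y-z\|/\varrho$ of $y$. Hence

$$d(x,S_b)\le C\bigl(d(x,K)+d(x,Z)\bigr).$$

Let $v:=P_{S_b}x$. Since the range of $A$ is closed, $d(x,Z)\le C\|A(x-v)\|$. Also $d(x,K)\le d(Vx,K)+\gamma\|A\|\,\|A(x-v)\|$, and

$$\|Tx-v\|^2\le\|x-v\|^2-\gamma(2-\gamma\|A\|^2)\|A(x-v)\|^2-d(Vx,K)^2.$$

Combining these inequalities, we obtain

$$\|x-v\|^2\le C\bigl(\|x-v\|^2-\|Tx-v\|^2\bigr)\le2C\|x-v\|\,\|x-Tx\|.$$

This proves the lemma. ∎

**Theorem 4.1.** Assume the hypotheses of Lemma 4.1. Let $A_1$ be monotone and Lipschitz continuous, with $\mathrm{VI}(S_b,A_1)\neq\emptyset$. Let $A_2=\nabla\Theta$ be Lipschitz continuous and $\beta$-strongly monotone, and let $x^*$ minimize $\Theta$ over $\mathrm{VI}(S_b,A_1)$. Run Algorithm 3.1 with $N=1$, $m=2$, $c\ge1/\beta$ and

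$$n_k=2^k-1,\qquad\lambda_{1,k}=(c\,2^{-k})^{2/3},\qquad\lambda_{2,k}=c\,2^{-k}.$$

Then:

- (a) $x_n\to x^*$ strongly;
- (b) if (E$_1$) holds with $p_1=1$, then $\|x_n-x^*\|=O(n^{-1/6})$;
- (c) if, in addition to the hypothesis of (b), $A_1$ is a gradient, then Algorithm 3.2 with the steps of Theorem 3.3 has error $O(n^{-1/3})$.

**Proof.** Lemma 4.1 gives (E$_0$) with $p_0=1$. Both $\lambda_{2,k}/\lambda_{1,k}$ and $\lambda_{1,k}^2/\lambda_{2,k}$ equal $(c\,2^{-k})^{1/3}$, and $(n_{k+1}-n_k)\lambda_{2,k}=c$. So (a) follows from Theorem 3.1. For $p_0=p_1=1$ we have $Q=4$, $b_1=2/3$ and $\sigma=1/6$. Assertions (b) and (c) are then Theorems 3.2 and 3.3. ∎
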